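\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\haf}{\operatorname{haf}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}. }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}. }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Count Processes with Exact Likelihoods: Which Poisson Driven Cox Processes Can Be Marginalized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Walker (2023) found the exact likelihood of a Cox process whose intensity rises by a fixed amount at each point of a latent Poisson process. We let the latent points act through a general causal response function and determine when the likelihood can still be evaluated exactly in polynomial time. The criterion involves only the points at which the response fails to be an exponential polynomial. When it holds we give an explicit recursion, which covers exponential, Erlang, rectangular and cardinal spline responses. When it fails the likelihood is as hard to compute as a permanent. The same hardness holds for the direct analogue of the model in two or more dimensions.
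\end{abstract}

\section{Introduction}

A Cox process explains over-dispersed counts by making the intensity of a Poisson process random. The price is that its likelihood is an expectation over an unobserved function. In the shot noise family (M{\o}ller, 2003) this function is generated by a second Poisson process, and for a time series it has the form
\begin{equation}\label{model}
\beta(t)=b(t)+\sum_j k(t-s_j).
\end{equation}
Here $b$ is a baseline, the $(s_j)$ are the latent points, and the response function $k$ vanishes on the negative half-line. The likelihood of $M$ events is known to be a sum over all partitions of the events; see James (2005) for the underlying calculus and Beraha et al.\ (2025, Theorem 4) for a recent version. The number of terms grows faster than exponentially in $M$.

Wang and Walker (2023, Theorem 4) obtained a formula which can be evaluated in $O(M^3)$ operations. It applies to a constant baseline and the step response $k(u)=w\,1(u\ge0)$. The intensity then cannot decrease, so they transform their data before fitting. They leave the multidimensional case for future work.

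Related exact methods also rest on a finite-dimensional Markov state. Leijdekker and Spreij (2011) filter a Cox--Ingersoll--Ross intensity. In discrete time, Winner and Sheldon (2016) and Zaiser et al.\ (2023) use generating functions, at a cost polynomial in the total count and exponential in the number of latent variables. There are parallel algorithms for permanents and hafnians of bounded rank (Barvinok, 1996; Bj\"orklund et al., 2019) and for permanents of bounded rank-width (Anwar, 2026).

In this paper we settle how far the theorem of Wang and Walker extends within (\ref{model}). Call $e$ a break if $k$ is not an exponential polynomial near $e$, and link two times in the observation window if they differ by a break. If the resulting connected sets have bounded size, we give an exact polynomial-time recursion. This includes responses, such as a rectangular pulse, for which the intensity has no finite-dimensional linear state. Otherwise the permanent reduces to the likelihood. Under Valiant's conjecture that the permanent is hard, the recursion therefore covers every tractable response.

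Section 2 sets out the model and the criterion. Section 3 rearranges the time axis, and Section 4 derives the recursion. Section 5 contains the converse and the main result, Theorem 4. Examples are in Section 6, and the longer proofs are in the Appendix.

\section{Model and Background}

Let $Y$ be a Poisson process on $[0,T)$ with integrable intensity $\gamma$ and points $(s_j)$. Given $Y$, let $X$ be a Poisson process with intensity (\ref{model}), where $b\ge0$ is integrable. A \emph{response function} is a right-continuous, locally bounded $k:\mathbb R\to[0,\infty)$ with $\inf\{u:k(u)>0\}=0$. A positive infimum would be a pure delay, which is removed by shifting the time origin. We write $k_t(s)=k(t-s)$. The marginal likelihood of a path $x$ with jump times $t_1,\ldots,t_M$ in $(0,T)$ is
$$p_X(x)=\E\left[\prod_{i=1}^M\beta(t_i)\,\exp\left\{-\int_0^T\beta(t)\,dt\right\}\right].$$

An \emph{exponential polynomial} is a solution of a homogeneous linear differential equation with constant coefficients. Its \emph{order} is the dimension of the span of its translates. A \emph{break} is a point $e$ such that $k$ agrees with no exponential polynomial on any neighborhood of $e$. Let $\cE$ be the set of breaks in $[0,T)$; it contains $0$. Join $t,t'\in(0,T)$ by a \emph{link} when $|t-t'|\in\cE$, and put
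$$\nu=\nu(k,T)=\sup\{|\cP|:\ \cP\subset(0,T)\text{ is finite and connected by links}\}.$$
If $\cE$ is infinite then $\nu=\infty$. If all breaks are integer multiples of one number then $\nu<\infty$. For the step response, $\nu=1$.

When $\cE$ is finite, $k$ is a single exponential polynomial between consecutive breaks, by analyticity. Hence
\begin{equation}\label{pieces}
k(u)=\sum_{e\in\cE}g_e(u-e)\,1(u\ge e),\qquad u<T,
\end{equation}
for nonzero exponential polynomials $g_e$. We set $g_e=0$ for $e\notin\cE$, and let $R$ be the dimension of the span of all translates of all the $g_e$.

The plan is to cut the window into intervals which the breaks carry onto one another, and to sweep through all these intervals at once. In that order of the data the latent process has a finite-dimensional summary.

\section{Folding of the Time Axis}

Assume $\cE$ is finite. Take finitely many disjoint intervals $I_q=[q,q+\ell_q)\subset[0,T)$, $q\in\cQ$, and a subset $\cP\subset\cQ$, such that
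\begin{equation}\label{fold}
\text{for all }p\in\cP\text{ and }e\in\cE,\quad I_p-e\ \text{ is some }I_q\text{ or lies in }(-\infty,0).
\end{equation}
We call $v$ the \emph{offset} of the point $q+v\in I_q$. For $q\in\cQ$ and $v\in\mathbb R$, define functions on $\cP\times\mathbb R$ by
$$\psi_{q,v}(p,u)=g_{p-q}(u-v),\qquad \chi_{q,v}=\sum_{q'\in\cQ,\ q'>q}\psi_{q',\,v+q-q'}.$$
The $\psi_{q,v}$ span a space of dimension $r\le R|\cP|$, which we identify with $\mathbb R^r$. Let $\rho_{p,u}\in\mathbb R^r$ represent evaluation at $(p,u)$.

\head{Lemma 1} If $p\in\cP$, $p+u\in I_p$ and $q+v\in I_q$, then
$$k_{p+u}(q+v)=\rho_{p,u}^\top\{\psi_{q,v}\,1(v\le u)+\chi_{q,v}\}.$$

\head{Proof} Use (\ref{pieces}) at the argument $p+u-q-v$. The term for $e$ vanishes if $I_p-e\subset(-\infty,0)$. Otherwise $I_p-e=I_{q'}$ with $q'=p-e$, and the term is $\psi_{q',v+q-q'}(p,u)\,1(q'+u\ge q+v)$. The intervals are disjoint, so the indicator equals $1$ for $q'>q$, equals $1(v\le u)$ for $q'=q$, and equals $0$ for $q'<q$.\done

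\head{Lemma 2} If $\nu<\infty$, then $[0,T)$ has a partition into at most $2\nu$ intervals which satisfies (\ref{fold}) with $\cP=\cQ$.

\head{Proof} Cut at the points reachable from $0$ by steps $\pm e$, $e\in\cE$, within $[0,T)$, and at those reachable from $T$ within $(0,T]$. A finite connected subset of either family can be translated into $(0,T)$, so each family has at most $\nu$ points. The set of cuts contains $\cE$ and is closed under all steps which remain in $[0,T]$.

Let $p<p'$ be consecutive cuts and $e\in\cE$. Either $p'\le e$, and $[p,p')-e$ lies in $(-\infty,0)$, or $p\ge e$. In the second case $p-e$ and $p'-e$ are cuts. They are consecutive, since adding $e$ to a cut between them would give a cut between $p$ and $p'$.\done

\section{Marginal Probabilities}

\subsection{No Jumps}

Put $K(s)=\int_0^Tk(t-s)\,dt$, $\alpha=\gamma e^{-K}$ and $\lambda=\gamma-\alpha$. By the Laplace functional of $Y$, the probability of no jumps is
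$$p_0=\exp\left\{-\int_0^T b(t)\,dt-\int_0^T\lambda(t)\,dt\right\}.$$
Weighting the law of $Y$ by $\exp(-\int K\,dY)$ and normalizing gives a Poisson process with intensity $\alpha$. Writing $\E_\alpha$ for the new expectation, we have
\begin{equation}\label{partition}
p_X(x)=p_0\,Q,\qquad Q=\E_\alpha\prod_{i=1}^M\beta(t_i)=\sum_\pi\prod_{B\in\pi}\kappa_B .
\end{equation}
The last expression is the usual expansion of a moment in cumulants. It runs over the partitions $\pi$ of $\{1,\ldots,M\}$, with $b_i=b(t_i)$ and
$$\kappa_{\{i\}}=b_i+\int k_{t_i}\alpha,\qquad \kappa_B=\int\Big(\prod_{i\in B}k_{t_i}\Big)\alpha\quad(|B|\ge2).$$

\subsection{Inductive Argument}

Suppose the jumps can be labeled so that
\begin{equation}\label{form}
k_{t_i}(s)=\rho_i^\top\{\psi(s)\,1(s\in S_i)+\chi(s)\},\qquad S_1\supset\cdots\supset S_M,
\end{equation}
with $\rho_i\in\mathbb R^r$ and bounded $\psi,\chi:[0,T)\to\mathbb R^r$. If $\nu<\infty$, Lemmas 1 and 2 provide this with $r\le2\nu R$: sort the jumps by decreasing offset, and let $S_i$ consist of the points whose offset is at most that of $t_i$. If $k$ agrees on $[0,T)$ with an exponential polynomial $g$ of order $r$, no folding is needed. We write $g(t-s)=\rho(t)^\top\psi(s)$, sort the jumps by decreasing time, and take $S_i=[0,t_i]$ and $\chi=0$.

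We use multi-index notation, and $[y^iz^j]$ extracts a Taylor coefficient.

\head{Theorem 1} Assume (\ref{form}). For $y,z\in\mathbb R^r$, let $C_0=1$ and
\begin{equation}\label{rec}
\begin{split}
C_m(y,z)={}&(b_m+\rho_m^\top y)\,C_{m-1}(y,z)\\
&+\int_{S_m}\rho_m^\top\psi(s)\,e^{z^\top\chi(s)}\,C_{m-1}(y+\psi(s),z)\,\alpha(s)\,ds.
\end{split}
\end{equation}
Then
\begin{equation}\label{answer}
Q=\sum_{|j|\le M}j!\,[y^jz^j]\left\{C_M(y,z)\exp\int_0^T\big(e^{z^\top\chi(s)}-1\big)\alpha(s)\,ds\right\}.
\end{equation}
Given the integrals $\int_{S_m}\psi^i\chi^j\alpha$ and $\int_0^T\chi^j\alpha$ for $|i|,|j|\le M$, this takes $O(M^{2r+1}\log M)$ arithmetic operations for fixed $r$. If $\chi=0$, then $z$ drops out, $Q=C_M(0)$, and the cost is $O(M^{r+1}\log M)$.

\medskip
See the Appendix for the proof. When $\chi=0$, the recursion passes the $\binom{m+r}{r}$ coefficients of $C_m$ linearly from the last $m$ jumps to the earlier ones. No linear recursion can pass fewer. The argument, also in the Appendix, is a rank bound in the manner of Nisan (1991).

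\head{Theorem 2} Let $k$ agree on $[0,T)$ with an exponential polynomial of order $r$. Fix $b$, a positive bounded $\gamma$, a time $\sigma\in(0,T)$ and $m\ge1$. Let $x^+$ and $x^-$ denote the jumps after and before $\sigma$. If
$$p_X(x)=\sum_{l=1}^D f_l(x^+)\,h_l(x^-)$$
whenever each part has at most $m$ jumps, then $D\ge\binom{m+r}{r}$.

\section{Complexity Results}

\subsection{Programs for the Likelihood}

For the converse we need a definition of an exact formula, and we choose a generous one. An \emph{instance} of size $M+L$ consists of $M$ distinct jump times and a partition of $[0,T)$ into $L$ intervals. The functions $b$ and $\gamma$ are step functions on this partition, and their positive heights $\theta$ are the inputs.

A \emph{program} is a finite sequence of steps, each applying a real analytic function to at most two inputs or earlier results. It need only return $p_X(x)$ on some nonempty open set of $\theta$, and it may depend arbitrarily on $k$, $T$ and the instance. So special functions cost one step, and integrals not involving $\theta$ are available as constants. We call $(k,T)$ \emph{tractable} if all instances have programs of length polynomial in their size.

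A program is \emph{arithmetic} if it uses only real constants, additions and multiplications. The conjecture of Valiant (1979), over the reals, says that the $n\times n$ permanent has no arithmetic programs of length polynomial in $n$. Under the generalized Riemann hypothesis, its failure would imply $\mathrm{NP}\subset\mathrm{P}/\mathrm{poly}$ (B\"urgisser, 2000).

We use two standard devices, the first going back to Strassen (1973).
\begin{itemize}
\item[(P1)] A program for $f$ near $\theta_0$ gives an arithmetic program for the Taylor polynomial of $f$ of degree $D$ at $\theta_0$, with overhead polynomial in $D$. One carries, for each step, its homogeneous parts in $\theta-\theta_0$ of degrees $0,\ldots,D$.
\item[(P2)] The coefficients of a polynomial of degree at most $D$ in one variable are fixed linear combinations of its values at $1,\ldots,D+1$.
\end{itemize}
In (\ref{partition}), $\log p_0$ is linear in $\theta$ and $Q$ is a polynomial of degree at most $M$. By (P1), a program for $p_X$ gives an arithmetic program for $Q$. Being a polynomial identity, the latter is also valid at zero, negative and complex heights. Complex arithmetic is done with pairs of reals.

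\subsection{Reduction from the Permanent}

\head{Lemma 3} Let $t_1,\ldots,t_n,t'_1,\ldots,t'_n$ be distinct. Suppose the $n^2$ products $k_{t_i}k_{t'_j}$ are linearly independent in $L^1$ modulo the span of the functions $k_{t_i}$, $k_{t'_j}$ and $k_{t_i}k_{t_l}$, $i<l$. Then there are signed step functions $\gamma_A$, on a common partition into $O(n^2)$ intervals and linear in the $n\times n$ matrix $A$, such that for these jumps and any baseline
$$\operatorname{per}A=[z^n]\,Q(z\gamma_A).$$

\head{Proof} Let $F$ be the span of all the functions named. There is a linear functional on $F$ which takes the value $A_{ij}$ at $k_{t_i}k_{t'_j}$ and vanishes at the others. The functionals $f\mapsto\int_{[0,a]}fe^{-K}$ separate the elements of $F$, so $\dim F$ of them form a basis of its dual. Our functional is therefore $f\mapsto\int f\gamma_Ae^{-K}$ with $\gamma_A$ as stated.

For the intensity $z\gamma_A$, the singleton cumulants do not involve $z$ and all other cumulants are proportional to $z$. So the coefficient of $z^n$ in (\ref{partition}) is a sum over pairings of the $2n$ jumps. A pairing contributes zero unless each $t_i$ is paired with some $t'_j$, and the remaining terms form the permanent.\done

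A response with many breaks satisfies the hypothesis of Lemma 3 for suitable jump times. A response with few breaks, such as the rectangular pulse, needs a different argument. We pass to a Gaussian limit in which a tight group of jumps acts as a noisy observation. These observations steer a conditional covariance to a generic matrix, and the likelihood then yields the hafnian of that matrix. The closest hardness result we know is that of Liu and Meng (2026) for counting perfect matchings in unit interval graphs; our proof does not use it.

\head{Theorem 3} Suppose that (i) $|\cE|>n$, or that (ii) $\cE$ is finite and $\nu\ge2n$. Then there is an instance of size polynomial in $n$ such that any program of length $N$ for its likelihood gives an arithmetic program of length polynomial in $n+N$ for the $n\times n$ permanent. In case (i) the polynomials are absolute and the baseline may be held at any constant $\beta_0$. In case (ii) they depend only on $R$.

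\medskip
The proof is deferred to the Appendix.

\subsection{Marginal Likelihood}

\head{Theorem 4} Let $k$ be any response function and let $0<T<\infty$.
\begin{itemize}
\item[(a)] If $\nu(k,T)<\infty$, then $(k,T)$ is tractable. For all $b$ and $\gamma$, and every path with $M$ jumps,
$$p_X(x)=Q\,\exp\left\{-\int_0^Tb(t)\,dt-\int_0^T\lambda(t)\,dt\right\},$$
where $Q$ is given by (\ref{rec}) and (\ref{answer}) with $r\le2\nu R$. Given the integrals in Theorem 1, the cost is $O(M^{2r+1}\log M)$. It is $O(M^{r+1}\log M)$ when $k$ is an exponential polynomial of order $r$ on $[0,T)$.
\item[(b)] If $\nu(k,T)=\infty$ and Valiant's conjecture holds, then $(k,T)$ is not tractable.
\item[(c)] Under the same conjecture, a single polynomial bounds the program length for all $T$ if and only if $k$ is an exponential polynomial on $[0,\infty)$.
\end{itemize}

\head{Proof} The formula and the costs in (a) follow from (\ref{partition}), Lemmas 1 and 2, and Theorem 1. The required integrals are linear in the heights of $\gamma$, which gives tractability and the ``if'' part of (c).

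If $\nu=\infty$, then either $\cE$ is infinite and Theorem 3(i) applies for all $n$, or Theorem 3(ii) applies for all $n$ with the same $R$. This proves (b).

Finally, suppose $k$ is not an exponential polynomial on $[0,\infty)$, so that it has a break $e>0$. If it has infinitely many breaks, Theorem 3(i) applies for each $n$ once $T$ is large. Otherwise $R$ is bounded in $T$, and $\nu\ge2n$ for $T>2ne$, so Theorem 3(ii) applies.\done

The model and the definition of tractability carry over to $[0,T)^d$, with partitions into boxes. The direct analogue of the process of Wang and Walker has intensity $\beta_0+wY([0,t])$, a Poisson sheet, and is covered by the next result.

\head{Theorem 5} Let $d\ge2$. Let $k\ge0$ be bounded and measurable, zero outside $[0,\infty)^d$, and positive on $(0,\delta)^d$ for some $\delta>0$. Under Valiant's conjecture the likelihood is not tractable, even with a constant baseline.

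\head{Proof} Assume $\delta<T$. Take $2n$ points $t_i\in(0,\delta)^d$ with strictly increasing first coordinates and strictly decreasing second coordinates. Up to null sets, the functions $k_{t_i}$ and $k_{t_i}k_{t_j}$, $i<j$, are positive exactly on the boxes $[0,t_i]$ and $[0,t_i\wedge t_j]$. These boxes have distinct upper corners. Given a nontrivial linear combination, choose a corner which is maximal among those with nonzero coefficients. Just below it only one term is nonzero, so the functions are linearly independent. The proof of Lemma 3 now applies, with a grid of $O(n^{2d})$ boxes, and (P1) and (P2) finish the reduction.\done

\section{Illustrations}

\subsection{Algorithms}

When $\nu<\infty$, the likelihood is calculated as follows.
\begin{enumerate}
\item Cut the window as in Lemma 2 and sort the jumps by decreasing offset.
\item Run (\ref{rec}) for $m=1,\ldots,M$, keeping terms of degree at most $M$ in $z$.
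\item Evaluate (\ref{answer}) and multiply by $p_0$.
\end{enumerate}
For the step response with $b=\beta_0$, the recursion is
$$C_m(y)=(\beta_0+y)\,C_{m-1}(y)+w\,C_{m-1}(y+w)\int_0^{t_m}\alpha(s)\,ds.$$
Writing $C_m(y)=\sum_jc_j^{(m)}w^j(\beta_0+y)^{m-j}$ and applying the binomial theorem recovers Theorem 4 of Wang and Walker. Storing instead the values $C_m(jw)$, $0\le j\le M-m$, takes $O(M^2)$ operations and involves no subtraction.

\subsection{Response Functions}

The gamma-shaped response $k(u)=u^ae^{-u}$, $a\ge0$, has order $a+1$ when $a$ is an integer, and the cost is then $O(M^{a+2}\log M)$. For other $a$ every $u\ge0$ is a break, so Theorem 4(b) applies on every window. The same is true of the power law $(1+u)^{-a}$, $a>0$, and of $e^{-u^2}$.

Every spline with equally spaced knots is tractable on every window. For the pulse $k=w1_{[0,1)}$ and integer $T$, the intervals are $[q,q+1)$ and $r=T$. With unit vectors $\mathbf e_0,\ldots,\mathbf e_{T-1}$ and $\mathbf e_T=0$, we have $\rho=\mathbf e_q$, $\psi=w(\mathbf e_q-\mathbf e_{q+1})$ and $\chi=w\mathbf e_{q+1}$ on $[q,q+1)$.

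Tractability can depend on the window. For $k=1_{[0,1)}+1_{[0,\sqrt2)}$, each link is a step of the irrational rotation $t\mapsto t+1$ modulo $c=1+\sqrt2$. If $T<c$, every orbit enters $[T,c)$ within a bounded number of steps, so $\nu<\infty$. If $T\ge c$, an orbit in $(0,c)$ is infinite and connected, so $\nu=\infty$. The threshold $1+\sqrt2$ is the one in the periodicity theorem of Fine and Wilf (1965).

\section{Discussion}

Exact marginalization needs neither a monotone intensity nor a finite-dimensional state in the original time order. It is governed by the number $\nu(k,T)$. The recursion, Theorem 2 and the reductions are unconditional, while the conclusion that no short formula exists depends on Valiant's conjecture.

That conclusion concerns exact evaluation in the worst case, with $\gamma$ as an input, and it does not exclude good approximations. Case (ii) of Theorem 3 also uses the baseline as an input, and we do not know whether a constant baseline suffices there. The exponent obtained by folding can be large, and we have not shown that it is optimal. The classification of two-sided responses remains open.

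\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anwar, M. F. (2026). Closed formulas for the permanents of structured matrices. arXiv:2611.17812.
\item Barvinok, A. I. (1996). Two algorithmic results for the traveling salesman problem. \emph{Math. Oper. Res.}, 21:65--84.
\item Beraha, M., Camerlenghi, F., and Ghilotti, L. (2025). Palm distributions of superposed point processes for statistical inference. arXiv:2508.20924.
\item Bj\"orklund, A., Gupt, B., and Quesada, N. (2019). A faster hafnian formula for complex matrices and its benchmarking on a supercomputer. \emph{ACM J. Exp. Algorithmics}, 24.
\item B\"urgisser, P. (2000). Cook's versus Valiant's hypothesis. \emph{Theoret. Comput. Sci.}, 235:71--88.
\item Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16:109--114.
\item James, L. F. (2005). Analysis of a class of likelihood based continuous time stochastic volatility models including Ornstein--Uhlenbeck models in financial economics. arXiv:math/0503055.
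\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Leijdekker, V. and Spreij, P. (2011). Explicit computations for a filtering problem with point process observations with applications to credit risk. \emph{Probab. Engrg. Inform. Sci.}, 25:393--418.
\item Liu, C. and Meng, B. (2026). Hidden circuits and exact counting in ordered graphs. arXiv:2609.18132.
\item M{\o}ller, J. (2003). Shot noise Cox processes. \emph{Adv. Appl. Probab.}, 35:614--640.
\item Nisan, N. (1991). Lower bounds for non-commutative computation. \emph{Proc. 23rd STOC}, 410--418.
\item Strassen, V. (1973). Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264:184--202.
\item Sussmann, H. J. and Jurdjevic, V. (1972). Controllability of nonlinear systems. \emph{J. Differential Equations}, 12:95--116.
\item Valiant, L. G. (1979). Completeness classes in algebra. \emph{Proc. 11th STOC}, 249--261.
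\item Wang, S. and Walker, S. G. (2023). A non-homogeneous count process: marginalizing a Poisson driven Cox process. arXiv:2304.06916.
\item Winner, K. and Sheldon, D. (2016). Probabilistic inference with generating functions for Poisson latent variable models. \emph{Adv. Neural Inf. Process. Syst.}, 29.
\item Zaiser, F., Murawski, A. S., and Ong, C.-H. L. (2023). Exact Bayesian inference on discrete models via probability generating functions: a probabilistic programming approach. arXiv:2305.17058.
\end{list}

\section*{Appendix}

\head{Proof of Theorem 1} Put $Z_i=\int_{S_i}\psi\,dY$, $W=\int\chi\,dY$ and
$$P_m(y)=\prod_{i\le m}\{b_i+\rho_i^\top(y+Z_i)\},$$
so that $Q=\E_\alpha P_M(W)$. Let $\E^z$ denote expectation under the intensity $e^{z^\top\chi}\alpha$. For a Poisson process with mean measure $\mu$, the Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that
$$\E\int f(s,Y)\,Y(ds)=\int\E f(s,Y+\delta_s)\,\mu(ds).$$
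Adding a point $s\in S_m$ adds $\psi(s)$ to every $Z_i$ with $i<m$, since the sets are nested. Therefore
$$\E^z[\rho_m^\top Z_m\,P_{m-1}(y)]=\int_{S_m}\rho_m^\top\psi(s)\ \E^z[P_{m-1}(y+\psi(s))]\ e^{z^\top\chi(s)}\alpha(s)\,ds,$$
and $C_m(y,z)=\E^zP_m(y)$ by induction. The expression in braces in (\ref{answer}) is then $\E_\alpha[P_M(y)e^{z^\top W}]$. Applying $j!\,[z^j]$ replaces the exponential by $W^j$, so the sum in (\ref{answer}) is $\E_\alpha P_M(W)$. The interchanges are valid because $\psi$ and $\chi$ are bounded and the number of points has all exponential moments.

For the cost, write $C_{m-1}=\sum c_{i,j}\,y^iz^j/i!$. The coefficient of $y^iz^j/i!$ in the integral in (\ref{rec}) is
$$\sum_{i',j'}\frac{c_{i+i',\,j-j'}}{i'!\,j'!}\int_{S_m}(\rho_m^\top\psi)\,\psi^{i'}\chi^{j'}\alpha .$$
After reversing the first index, this is a convolution of $2r$-dimensional arrays of side $O(M)$. The fast Fourier transform computes it in $O(M^{2r}\log M)$ operations. There are $M$ such steps, and the truncated exponential series in (\ref{answer}) needs $O(M)$ further convolutions. If $\chi=0$ the arrays are $r$-dimensional.\done

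\head{Proof of Theorem 2} Write $g(t-s)=\rho(t)^\top\psi(s)$ as in Section 4.2. By minimality of $r$ and analyticity, the values of $\rho$ on any open interval span $\mathbb R^r$, and so do those of $\psi$. Work under $\E_\alpha$. Let $Z=\int_0^\sigma\psi\,dY$, and let $\mathcal H\subset L^2$ consist of the polynomials in $Z$ of degree at most $m$. The support of $Z$ contains all nonnegative integer combinations of some basis of $\mathbb R^r$, so $\dim\mathcal H=\binom{m+r}{r}$.

Let $F_{x^+}$ be the conditional expectation of $\prod_{t\in x^+}\beta(t)$ given $Y$ on $[0,\sigma]$. It is a polynomial in $Z$ whose part of top degree is $\prod_{t\in x^+}\rho(t)^\top Z$. By induction on the degree, the $F_{x^+}$ span $\mathcal H$; repeated factors are obtained by continuity. With $B_{x^-}=\prod_{t\in x^-}\beta(t)$ we have $Q=\E_\alpha(F_{x^+}B_{x^-})$. It suffices to show that $\mathcal H$ lies in the closed span of the $B_{x^-}$. For then no nonzero element of $\mathcal H$ is orthogonal to all of them, and the array $Q(x^+,x^-)$ has rank $\dim\mathcal H$.

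The span of the $B_{x^-}$ contains all products of at most $m$ variables $\int k_t\,dY$ with distinct $t<\sigma$. The map $t\mapsto k_t$ is continuous into $L^{2m}(0,\sigma)$. Since $\alpha$ is bounded, the cumulant expansion shows that $f\mapsto\int f\,dY$ is continuous in the $L^{2m}$ norms. By H\"older's inequality, the closed span contains all products of at most $m$ variables $\int f\,dY$ with $f$ in the closed span of the $k_t$.

This last span is all of $L^{2m}(0,\sigma)$. Indeed, suppose $f$ is integrable and $\int_0^tg(t-s)f(s)\,ds=0$ for all $t<\sigma$. Let $g^{(j)}(0)$ be the first nonzero derivative of $g$ at $0$. Differentiating $j+1$ times gives a homogeneous Volterra equation of the second kind, so $f=0$. In particular the coordinates of $\psi$ lie in the span.\done

\head{Proof of Theorem 3(i)} Take breaks $e_1>\cdots>e_{n+1}=0$ in $\cE$ and a time $t_*\in(e_1,T)$, and put $s_i=t_*-e_i$. By right-continuity we can choose $\delta,\eta>0$ such that $k>0$ on $(\delta-\eta,\delta+\eta)$ and $\delta+\eta$ is smaller than every gap in $0<s_1<\cdots<s_{n+1}<T$. Let $J_i=(s_i-\eta,s_i+\eta)$. For $i\le n$ set $t_i=s_i+\delta$ and $f_i=k_{t_i}$, and set $f_{n+1}=1$. On $J_i$ we have $f_i>0$, and $f_l=0$ for $l<i$.

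We claim that, for any finite-dimensional $F\subset L^1(J_i)$, the set of $t'\in J_{n+1}$ with $f_ik_{t'}\in F$ is closed in $J_{n+1}$ and has empty interior. It is closed because translation is continuous in $L^1$. If it contained an open interval, the corresponding $k_{t'}$ would lie in a finite-dimensional space of distributions on $J_i$, as $f_i>0$. So would all their derivatives in $t'$, which up to sign are derivatives in $s$. Then $k_{t'}$ would solve a nontrivial differential equation with constant coefficients on $J_i$. Hence $k$ would be an exponential polynomial on $t'-J_i$, almost everywhere and so, by right-continuity, everywhere. But $t'-J_i$ contains the break $e_i$, which proves the claim.

Let $F_0$ be the span of the $k_{t_i}$ and their pairwise products. Choose $t'_1,\ldots,t'_n\in J_{n+1}$ one at a time, each outside $n+1$ such nowhere dense sets. In this way $f_ik_{t'_1},\ldots,f_ik_{t'_n}$ are made independent modulo $F_0$ on $J_i$, for every $i\le n+1$.

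Suppose $\sum_{i\le n+1}\sum_jc_{ij}f_ik_{t'_j}\in F_0$ with some $c_{ij}\ne0$. Restricting to $J_i$ for the largest such $i$ gives a contradiction. So the hypothesis of Lemma 3 holds, and (P1) and (P2) give the program for the permanent.\done

For case (ii) we need a way to imitate a Gaussian weight by a product over distinct times.

\head{Lemma 4} Let $\phi:J\to\mathbb R^R$ be continuous on an open interval, let $\tau\in J$ and $D\ge2$, and write $L_t(\zeta)=\phi(t)^\top\zeta$. There are at most $2\binom{D+R}{R}$ distinct $t_j\in J$, and nonzero complex $c_j$, such that $\prod_j(1+c_jL_{t_j})$ and $\exp(-L_\tau^2/2)$ agree up to degree $D$ in $\zeta$.

\head{Proof} Let $U$ be the complex span of the $L_t^i$ for $t\in J$ and $1\le i\le D$, so $\dim U\le\binom{D+R}{R}$. Let $F(c,t)\in U$ be the series $\log(1+cL_t)$ truncated at degree $D$. The derivatives $\partial_cF=\sum_{i=1}^D(-c)^{i-1}L_t^i$ span $U$ as $c$ and $t$ vary. Choose a basis among them, at times $t_j$ which we may perturb to be distinct. The polynomial map $(c_j)\mapsto\sum_jF(c_j,t_j)$ has a nonsingular Jacobian somewhere, so its image contains a nonempty Zariski open set $O\subset U$.

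A second, disjoint choice of times gives another such set $O'$. The sets $O$ and $-L_\tau^2/2-O'$ intersect, so $-L_\tau^2/2=\sum_jF(c_j,t_j)$ over the two families together. Exponentiate, and discard the terms with $c_j=0$.\done

\head{Proof of Theorem 3(ii)} Choose a connected set $\cP$ of $2n$ points, and let $\cQ=(\cP-\cE)\cap[0,T)$. For small $\eta$ the intervals $I_q=[q,q+\eta)$ are disjoint and satisfy (\ref{fold}). We use the notation of Section 3, with $r\le2nR$.

By analyticity, restricting $v$ to an open interval does not change the span of the $\psi_{q,v}$ for a given $q$. Downward induction on $q$ then shows that the $\psi_{q,v}+\chi_{q,v}$, with $v$ so restricted, span $\mathbb R^r$. So do the $\rho_{p,u}$ with $u$ in an open interval. Also, for fixed $u$ the $2n$ vectors $\rho_{p,u}$ are linearly independent: in a nontrivial relation take the largest $p$ that occurs, and pair with a $\psi_{p,v}$ for which $g_0(u-v)\neq0$.

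\step{Step 1: steering a covariance matrix} Consider the two Kalman updates of a symmetric $r\times r$ matrix,
\begin{equation}\label{kalman}
C\mapsto C+a\,\psi\psi^\top,\qquad C\mapsto C-\frac{h\,C\rho\rho^\top C}{1+h\,\rho^\top C\rho},
\end{equation}
where $\psi=\psi_{q,v}$ or $\rho=\rho_{p,v}$, and $a$ or $h$ is a new indeterminate. We claim that some sequence of at most $r(r+1)/2$ updates, with strictly increasing offsets $v\in(\eta/2,3\eta/4)$, takes $C=0$ to a matrix whose entries $C_{ij}$, $i\le j$, are algebraically independent. The argument is an algebraic form of the Lie bracket criterion of control theory (Sussmann and Jurdjevic, 1972).

Let $\mathfrak p$ be the prime ideal of real polynomials in $r(r+1)/2$ variables which vanish identically at the current $C$. An update with parameter zero is the identity, so updates can only shrink $\mathfrak p$. A strictly decreasing chain of prime ideals has at most $r(r+1)/2$ steps. Hence, after at most that many updates, we reach a stage where no update with offset in the remaining open interval $J$ changes $\mathfrak p$.

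Differentiating at parameter zero shows that $\mathfrak p$ is then stable under differentiation along the vector fields $\psi\psi^\top$ and $C\rho\rho^\top C$, for offsets in $J$. It is therefore stable under their commutators. Let $\mathcal T$ be the linear space of constant symmetric directions under which $\mathfrak p$ is stable. Taking two commutators with $C\rho\rho^\top C$ gives
\begin{equation}\label{bracket}
A,B\in\mathcal T\quad\Longrightarrow\quad A\rho\rho^\top B+B\rho\rho^\top A\in\mathcal T .
\end{equation}

Write $x\circ y=xy^\top+yx^\top$. Call two of the vectors $\psi_{q,v}$, $v\in J$, adjacent if some $\rho=\rho_{p,u}$, $u\in J$, is orthogonal to neither. If $y$ and $z$ are adjacent, then (\ref{bracket}) with $A=yy^\top$ and $B=zz^\top$ gives $y\circ z\in\mathcal T$. If also $x\circ y\in\mathcal T$, then taking $A=x\circ y$ gives
$$(\rho^\top y)\,x\circ z+(\rho^\top x)\,y\circ z\in\mathcal T,$$
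so $x\circ z\in\mathcal T$. Thus $x\circ z\in\mathcal T$ whenever $x$ and $z$ are joined by a path.

If $p\in\cP$ and $p-q\in\cE$, then $\psi_{q,v}$ and $\psi_{p,v'}$ are adjacent, because $g_{p-q}(u-v)g_0(u-v')$ is a nonzero analytic function of $u$. Since $\cP$ is connected by links, the adjacency graph is connected. Its vertices span $\mathbb R^r$, so $\mathcal T$ contains every symmetric matrix. A proper ideal which is stable under all partial derivatives is zero. This proves the claim.

\step{Step 2: a Gaussian model} For $\gamma\ge0$ let $G(t)=\int k_t\sqrt\alpha\,d\mathcal W$, where $\mathcal W$ is a Brownian motion. Its covariance is $\Sigma(t,t')=\int k_tk_{t'}\alpha$. Let the \emph{outputs} $o_1,\ldots,o_{2n}$ be the times $p+7\eta/8$, $p\in\cP$. Given \emph{probes} $\tau_1,\ldots,\tau_\ell$ and $H=\operatorname{diag}(h_l)$ with $h_l>0$, weight the law of $G$ by $\exp\{-\frac12\sum_lh_lG(\tau_l)^2\}$. The outputs then have covariance
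$$\Phi=\Sigma_{oo}-\Sigma_{o\tau}H(I+\Sigma_{\tau\tau}H)^{-1}\Sigma_{\tau o}.$$

For the moment replace $\alpha$ by point masses $a_j$ at \emph{sources} $s_j=q_j+v_j$. Then $G(t)=\sum_jk_t(s_j)\xi_j$ with independent $\xi_j\sim\mathrm N(0,a_j)$. Write $\psi_j,\chi_j$ for the vectors at $s_j$. We use three groups:
\begin{itemize}
\item[(A)] $r$ sources with offsets in $(0,\eta/4)$ whose vectors $\psi_j+\chi_j$ form a basis;
\item[(B)] $r$ probes $p+u$, with $u\in(\eta/4,\eta/2)$, whose vectors $\rho_{p,u}$ form a basis;
\item[(C)] a source $q+v$ or a probe $p+v$ for each update in Step 1.
\end{itemize}
There are $O(r^2)$ in all. Put $Z=\sum_{j\in\mathrm A}(\psi_j+\chi_j)\xi_j+\sum_{j\in\mathrm C}\chi_j\xi_j$. By Lemma 1, at every probe and output,
$$G(p+u)=\rho_{p,u}^\top\Big(Z+\sum_{j\in\mathrm C,\ v_j\le u}\psi_j\xi_j\Big).$$
By (A), the pair $(Z,\xi_{\mathrm C})$ is a linear coordinate system for $\xi$. Set all the parameters in groups A and B equal to $\omega$, and let $\omega\to\infty$. In these coordinates the precision matrix of the weighted law is
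$$\begin{pmatrix}\omega P_0+O(1)&O(1)\\O(1)&P_1+O(1/\omega)\end{pmatrix}.$$
Here $P_0$ is positive definite by (B), and $P_1$ is the precision matrix for group C alone with $Z=0$. The inverse tends to $\operatorname{diag}(0,P_1^{-1})$.

In this limit the state $\sum_{j\in\mathrm C,\,v_j\le u}\psi_j\xi_j$ receives an independent increment at each source, and is observed with noise variance $1/h_l$ at each probe. Its conditional covariance follows (\ref{kalman}). So $\Phi$ tends to $(\rho_{p,u}^\top C\rho_{p',u})_{p,p'}$, with $u=7\eta/8$ and $C$ the matrix of Step 1. These $\rho_{p,u}$ are independent, so the limit has algebraically independent entries on and above the diagonal. A polynomial relation among the entries of $\Phi(a,h)$ would pass to the limit, and hence there is none. By the Jacobian criterion for algebraic independence, the derivative of $\Phi$ maps onto the symmetric matrices at some $\vartheta_0=(a,h)$ with positive coordinates.

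Now return to step functions. Take $\gamma=\sum_ja_j\gamma_j$, where $\gamma_j$ is a multiple of the indicator of a short interval around $s_j$ and $\int\gamma_je^{-K}=1$. No source has the offset of a probe or an output, so the relevant $k_t$ are continuous at the sources. The coefficients of $\Sigma$ therefore converge as the intervals shrink. Fix them so short that the derivative of $\Phi$ at $\vartheta_0$ is still onto, and that their offsets stay away from those of the probes.

\step{Step 3: the instance} For $t$ near $\tau_l$ and $s$ in the support of $\gamma$, the indicators in (\ref{pieces}) at $t-s$ do not depend on $t$. Hence $G(t)=\phi(t)^\top\zeta_l$ near $\tau_l$, where $\phi$ lists a basis of the span of the translates of the $g_e$ and $\zeta_l$ is a Gaussian vector in $\mathbb R^R$. Apply Lemma 4 with $D=2n\ell$ in disjoint small neighborhoods of the probes, obtaining times $t_{lj}$ and constants $c_{lj}$ which do not depend on $(a,h)$.

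The jumps of the instance are the outputs and the $t_{lj}$. Their number $M\le2n+2\ell\binom{D+R}{R}$ is polynomial in $n$ for fixed $R$. Choose a partition into $O(M+r^2)$ intervals on which the $\gamma_j$ are constant and which separates the jumps. The $b_i$ are then independent inputs. Call a program \emph{short} if its length is polynomial in $n+N$. By (P1), $Q$ has a short arithmetic program.

\step{Step 4: from the likelihood to a hafnian} In $Q$, replace $a$ by $a/z^2$ and $b_i$ by $y_i/z-z^{-2}\int k_{t_i}\alpha$, where $\alpha$ corresponds to the original $a$. By (\ref{partition}), $z^MQ$ is a polynomial in $z$ of degree at most $M$. A singleton contributes $y_i$ to it, and a larger block contributes $z^{|B|-2}\kappa_B$. The constant term keeps only singletons and pairs, so it is the Gaussian moment $\E\prod_i\{y_i+G(t_i)\}$. By (P2) this has a short program.

Put $y=0$ at the outputs and $y=(\epsilon\sqrt{h_l}\,c_{lj})^{-1}$ at $t_{lj}$, and rescale. Using (P2) again, we get a short program for all the coefficients in $\epsilon$ of
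$$\E\Big[\prod_iG(o_i)\prod_{l,j}\{1+\epsilon\sqrt{h_l}\,c_{lj}G(t_{lj})\}\Big].$$
By Lemma 4, up to degree $D$ these are the Taylor coefficients of
$$\E\Big[\prod_iG(o_i)\,\exp\Big\{-\frac{\epsilon^2}{2}\sum_lh_lG(\tau_l)^2\Big\}\Big]=\Delta^{-1/2}\,\haf\Phi(a,\epsilon^2h).$$
Here $\Delta=\det(I+\epsilon^2\Sigma_{\tau\tau}H)$, and the hafnian is the sum, over pairings of the $2n$ indices, of the products of the paired entries.

Each entry of $\Delta\,\Phi(a,\epsilon^2h)$ is a polynomial in $\epsilon$ of degree at most $2\ell$. So $\Delta^n\haf\Phi(a,\epsilon^2h)$ is a polynomial of degree at most $D$. We obtain it exactly by multiplying the known series by that of $\Delta^{n+1/2}$ and truncating at degree $D$. Determinants and truncated series have short programs. Setting $\epsilon=1$ and dividing by $\Delta^n$ thus gives a short program for $\haf\Phi(\vartheta)$ near $\vartheta_0$.

\step{Step 5: inversion} Let $\Phi_0=\Phi(\vartheta_0)$, and let $B$ be a right inverse of the derivative of $\Phi$ at $\vartheta_0$. For symmetric $A$ near $\Phi_0$, define
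$$\vartheta_{i+1}=\vartheta_i+B\{A-\Phi(\vartheta_i)\},\qquad i=0,\ldots,n-1.$$
Between successive iterates we have $\Phi'B=I+O(\|A-\Phi_0\|)$. So each step multiplies the residual by $O(\|A-\Phi_0\|)$, and
$$\Phi(\vartheta_n)=A+O(\|A-\Phi_0\|^{n+1}).$$
The map $A\mapsto\haf\Phi(\vartheta_n)$ has a short program. Its Taylor polynomial of degree $n$ at $\Phi_0$ is exactly $\haf A$, since the hafnian has degree $n$. By (P1) the hafnian has a short arithmetic program. So does the permanent, because for any $n\times n$ matrix $A_1$,
$$\operatorname{per}A_1=\haf\begin{pmatrix}0&A_1\\A_1^\top&0\end{pmatrix}.$$
\done

\end{document}
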